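\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cM}{\mathcal{M}^{2}}
\newcommand{\cS}{\mathcal{S}^{2}}
\newcommand{\cN}{\mathcal{N}^{2}[0,T]}
\newcommand{\HH}{\mathbb{H}}

\begin{document}

\title{A Short Proof of Solvability for the Follower's System in
Linear-Quadratic Stackelberg Games under Convex Control Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with a linear-quadratic (LQ for short) stochastic Stackelberg
game in which the follower's control takes values in a nonempty closed convex
set and acts on both drift and diffusion. The follower's Hamiltonian system is
a fully coupled forward-backward stochastic differential equation (FBSDE for
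short) containing a projection. Zhang and Zhang proved by the method of
continuation that it is uniquely solvable on every finite horizon, for bounded
random coefficients, nonnegative state weights and a uniformly positive control
weight.

We give a short proof of this theorem under the same assumptions. If the
unknown is the state multiplied by the square roots of its weights, It\^{o}'s
formula shows that the Picard map is dissipative. A suitable average of this map
and the identity is then a contraction, which gives existence and uniqueness
together.
\end{abstract}

\section{Introduction}

In the games introduced by von Stackelberg \cite{S}, a leader commits to a
strategy and a follower replies optimally. When the state obeys a stochastic
differential equation (SDE for short), the reply is described by an adjoint
backward stochastic differential equation (BSDE for short), so the leader
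controls a coupled forward-backward system. Her problem makes sense only if
this system has exactly one solution for each of her strategies.

Yong \cite{Y} treated the unconstrained LQ game by Riccati equations.
Bensoussan, Chen and Sethi \cite{BCS} obtained maximum principles for the leader
when the diffusion is not controlled. Zhang and Zhang \cite{ZZ} allowed a
controlled diffusion and a closed convex constraint, which makes the follower's
system nonlinear. Their existence and uniqueness theorem for that system,
\cite[Theorem 3.1]{ZZ}, is the result we reprove. Their maximum principles and
Riccati equations are separate statements and are not reproved here.

Let us describe the known approaches to systems of this kind. The proof in
\cite[Appendix B]{ZZ}, like that of Hu, Huang and Li \cite{HHL} for constrained
mean-field games, uses the continuation method of Hu and Peng \cite{HP} and Peng
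and Wu \cite{PW}. It proves uniqueness first, embeds the system in a family of
coupled FBSDEs with arbitrary source terms, and combines three estimates to
advance along the family in small steps. A second route, classical in LQ control
(see Bismut \cite{Bi} and Yong and Zhou \cite{YZ}), is variational. One shows
that the cost has a minimizer, differentiates the cost, turns the resulting
integral inequality into a pointwise one, and proves the converse implication to
obtain uniqueness.

The closest work is that of Li and Yu \cite[Theorem 2.4]{LY}. For unconstrained
controls and a uniformly convex cost, they solve the Hamiltonian system by
showing that a gradient step is a contraction on the space of controls. Meynard
\cite{M} uses a monotone operator on that space to construct numerical schemes
for FBSDEs with additive noise. Keyworth \cite{K} studies a fixed point
formulation in the adjoint variable, for a forward equation without diffusion.

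The features of the present proof are the following:

\begin{itemize}
\item It consists of one application of It\^{o}'s formula and one of Banach's
fixed point theorem. The only equations solved along the way are a linear BSDE
and then a linear SDE. There is no family of coupled systems and no separate
uniqueness estimate.

\item It involves no control problem. The cost functional, its derivative and
the optimality conditions on the space of controls do not appear. The constraint
enters only through the fact that the projection is monotone and Lipschitz, and
no strong monotonicity has to be established (see Remark \ref{rem:general}).
\end{itemize}

The two abstract devices we use are old. Contractive averaging is due to
Zarantonello \cite{Z}, and the same computation underlies the gradient step in
\cite{LY}. Splitting a nonnegative operator into two factors, placed on either
side of a monotone map, is a standard treatment of Hammerstein equations; see
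Browder and Gupta \cite{BG}. A norm built from the state weights also appears in
the fixed point argument of Bensoussan et al.\ \cite{BSYY} for LQ mean-field
games. Our contribution is the observation that this splitting reduces the
constrained, fully coupled system directly to Zarantonello's computation.

Section \ref{sec2} fixes notation and recalls two facts on linear equations.
Section \ref{sec3} states and proves the theorem, and Section \ref{sec4}
concludes. The Appendix verifies the elementary properties of the projection and
comments on the leader's maximum principle.

\section{Preliminaries}\label{sec2}

Fix $T>0$. Let $W$ be a one-dimensional Brownian motion on a complete
probability space $(\Omega,\mathcal{F},P)$, with augmented natural filtration
$\{\mathcal{F}_{t}\}$. Adapted processes are taken to be progressively
measurable. We write $L^{2}$ for the square integrable
$\mathcal{F}_{T}$-measurable random vectors, and $\cM$ and $\cS$ for the adapted,
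respectively continuous adapted, processes with
\[
\|\phi\|_{\cM}^{2}=\E\int_{0}^{T}|\phi(t)|^{2}\dd t<\infty,\qquad
\|\phi\|_{\cS}^{2}=\E\sup_{0\le t\le T}|\phi(t)|^{2}<\infty .
\]
Values lie in $\R^{n}$ unless indicated otherwise, and
$\cN=\cS\times\cS\times\cM$.

Let $A,C$ be bounded adapted $\R^{n\times n}$-valued processes. We use two
textbook facts about uncoupled linear equations (see \cite{PP} and
\cite[Chapters 1 and 7]{YZ}). The constant $c$ depends only on $T$ and the bounds
of $A,C$.

\begin{description}
\item[(F)] For $x_{0}\in\R^{n}$ and $b,\sigma\in\cM$, the SDE
\[
\dd x=(Ax+b)\dd t+(Cx+\sigma)\dd W,\qquad x(0)=x_{0},
\]
has a unique solution $x\in\cS$, and
$\|x\|_{\cS}\le c\,(|x_{0}|+\|b\|_{\cM}+\|\sigma\|_{\cM})$.

\item[(B)] For $h\in\cM$ and $\eta\in L^{2}$, the BSDE
\[
-\dd p=(A^{\top}p+C^{\top}q+h)\dd t-q\,\dd W,\qquad p(T)=\eta,
\]
has a unique solution $(p,q)\in\cS\times\cM$, and
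$\|p\|_{\cS}+\|q\|_{\cM}\le c\,(\|h\|_{\cM}+\|\eta\|_{L^{2}})$.
\end{description}

\section{The follower's system in linear quadratic Stackelberg games}
\label{sec3}

The leader chooses $u\in\cM(\R^{m_{1}})$. The follower chooses
$v\in\cM(\R^{m_{2}})$, with values in a nonempty closed convex set
$\Gamma_{2}\subset\R^{m_{2}}$, to minimize
\[
\frac12\,\E\Big[\int_{0}^{T}\big(\langle Q_{2}x,x\rangle+\langle
R_{2}v,v\rangle\big)\dd t+\langle\Phi_{2}x(T),x(T)\rangle\Big],
\]
where $\dd x=(Ax+B_{1}u+B_{2}v)\dd t+(Cx+D_{1}u+D_{2}v)\dd W$ and $x(0)=x_{0}$.
The assumptions are those of \cite{ZZ}, without the ones on the leader's cost,
which play no role.

\begin{description}
\item[(H1)] The matrix processes $A,C,B_{1},B_{2},D_{1},D_{2},Q_{2},R_{2}$ are
bounded and adapted. The matrix $\Phi_{2}$ is bounded and
$\mathcal{F}_{T}$-measurable.
\item[(H2)] $Q_{2}$ and $\Phi_{2}$ are symmetric and nonnegative.
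\item[(H3)] $R_{2}$ is symmetric, and $R_{2}\ge\delta I$ for a constant
$\delta>0$.
\end{description}

After a change on null sets, these hold at every $(\omega,t)$. Let
$\mathbf{P}_{\Gamma_{2}}$ be the projection onto $\Gamma_{2}$ for the inner
product $\langle R_{2}(t)\,\cdot,\cdot\rangle$ on $\R^{m_{2}}$, and put
\[
\psi(t,z)=\mathbf{P}_{\Gamma_{2}}[-R_{2}^{-1}(t)z],\qquad
\varphi_{2}(t,p,q)=\psi\big(t,B_{2}^{\top}(t)p+D_{2}^{\top}(t)q\big).
\]
The usual properties of a projection, checked in Appendix \ref{appA}, say that
$\psi(\cdot,z)\in\cM(\R^{m_{2}})$ for each $z$, and
\begin{equation}\label{proj}
|\psi(t,z)-\psi(t,z')|\le\delta^{-1}|z-z'|,\qquad
\langle z-z',\psi(t,z)-\psi(t,z')\rangle\le0 .
\end{equation}
Writing $(p,q)$ for the pair $(p_{2},q_{2})$ of \cite{ZZ}, the follower's
Hamiltonian system is
\begin{equation}\label{sys}
\left\{
\begin{array}{rcl}
\dd x&=&[Ax+B_{1}u+B_{2}\varphi_{2}(t,p,q)]\dd t\\
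&&+[Cx+D_{1}u+D_{2}\varphi_{2}(t,p,q)]\dd W,\\
-\dd p&=&[A^{\top}p+C^{\top}q+Q_{2}x]\dd t-q\,\dd W,\\
x(0)&=&x_{0},\qquad p(T)=\Phi_{2}x(T).
\end{array}\right.
\end{equation}

\begin{theorem}[Zhang and Zhang]\label{main}
Under \emph{(H1)--(H3)}, for every $x_{0}\in\R^{n}$ and
$u\in\cM(\R^{m_{1}})$, system \eqref{sys} has exactly one solution
$(x,p,q)\in\cN$.
\end{theorem}

\paragraph{Proof.}
Let $\HH$ be the Hilbert space $\cM\times L^{2}$. The nonnegative symmetric
square roots $Q_{2}^{1/2}$ and $\Phi_{2}^{1/2}$ are continuous functions of
$Q_{2}$ and $\Phi_{2}$, so they too satisfy (H1). Given $y=(f,\xi)\in\HH$, use (B)
to solve
\begin{equation}\label{back}
-\dd p=[A^{\top}p+C^{\top}q+Q_{2}^{1/2}f]\dd t-q\,\dd W,\qquad
p(T)=\Phi_{2}^{1/2}\xi .
\end{equation}
Then $v=\varphi_{2}(\cdot,p,q)$ belongs to $\cM(\R^{m_{2}})$. With this $(p,q)$,
use (F) to solve the forward equation of \eqref{sys}, and set
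\[
F(y)=\big(Q_{2}^{1/2}x,\ \Phi_{2}^{1/2}x(T)\big)\in\HH .
\]
The maps $y\mapsto(p,q)\mapsto v\mapsto x\mapsto F(y)$ are Lipschitz by (B),
\eqref{proj}, (F) and (H1). Hence $F$ has a finite Lipschitz constant $L$.

If $F(y)=y$, then \eqref{back} is the backward equation of \eqref{sys}, so the
triple built from $y$ solves \eqref{sys}. Conversely, by the uniqueness in (B)
and (F), any solution of \eqref{sys} is the triple built from
$y=(Q_{2}^{1/2}x,\Phi_{2}^{1/2}x(T))$, and then $F(y)=y$. It therefore suffices
to show that $F$ has exactly one fixed point.

\medskip
(\textbf{Dissipativity}) Take $y,y'\in\HH$, and denote differences of the
corresponding objects by hats. In It\^{o}'s formula for
$\langle\hat p,\hat x\rangle$ the drift terms containing $A$ and $C$ cancel,
leaving
\[
\dd\langle\hat p,\hat x\rangle=
\big[\langle B_{2}^{\top}\hat p+D_{2}^{\top}\hat q,\hat v\rangle
-\langle\hat f,Q_{2}^{1/2}\hat x\rangle\big]\dd t
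+\big[\langle\hat q,\hat x\rangle+\langle\hat p,C\hat x+D_{2}\hat v\rangle\big]
\dd W .
\]
Each term of the last bracket pairs a process in $\cS$ with one in $\cM$, so the
stochastic integral has mean zero by the Burkholder--Davis--Gundy inequality.
Since $\hat x(0)=0$ and $\hat p(T)=\Phi_{2}^{1/2}\hat\xi$, we obtain from
\eqref{proj}
\begin{equation}\label{diss}
\begin{aligned}
\langle y-y',F(y)-F(y')\rangle_{\HH}
&=\E\int_{0}^{T}\langle\hat f,Q_{2}^{1/2}\hat x\rangle\dd t
+\E\langle\hat p(T),\hat x(T)\rangle\\
&=\E\int_{0}^{T}\langle B_{2}^{\top}\hat p+D_{2}^{\top}\hat q,\hat v\rangle\dd t
\le0 .
\end{aligned}
\end{equation}

(\textbf{Averaging}) Let $\theta=1/(1+L^{2})$ and $G(y)=(1-\theta)y+\theta F(y)$.
The maps $G$ and $F$ have the same fixed points. Expanding the square and dropping
the cross term by \eqref{diss}, we find
\[
\|G(y)-G(y')\|_{\HH}^{2}\le\big[(1-\theta)^{2}+\theta^{2}L^{2}\big]
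\|y-y'\|_{\HH}^{2}=\frac{L^{2}}{1+L^{2}}\,\|y-y'\|_{\HH}^{2}.
\]
By Banach's theorem, $G$ has exactly one fixed point.\hfill$\Box$

\begin{remark}
If $x$ itself is taken as the unknown, It\^{o}'s formula gives a sign only for
the bilinear form weighted by $Q_{2}$ and $\Phi_{2}$, which may be degenerate.
Putting one square root at the input of $F$ and the other at its output turns
that form into the inner product of $\HH$. Neither root is inverted.
\end{remark}

\begin{remark}\label{rem:general}
The proof applies word for word to any random map $\psi$ such that
$\psi(\cdot,z)\in\cM(\R^{m_{2}})$ for each $z$ and \eqref{proj} holds for some
$\delta>0$. An example is $\psi(t,z)=Jz$ with $J\ne0$ skew-symmetric. This map is
not a gradient, and the second inequality in \eqref{proj} is an equality for it.
Thus the argument uses less than the variational and gradient arguments, which
rest on a uniformly convex cost.
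\end{remark}

\section{Conclusions and remarks}\label{sec4}

Under (H1)--(H3), unique solvability of the follower's system follows from the
single inequality \eqref{diss}. The proof is also constructive. From any starting
point, the triples built from the iterates $y_{k+1}=G(y_{k})$ converge in $\cN$
to the solution, with error $O(\rho^{k})$, where $\rho=L/\sqrt{1+L^{2}}$. Each
iteration solves one linear BSDE and one linear SDE.

Two limits of the argument should be noted. (i) It uses the symmetry and
nonnegativity of $Q_{2}$ and $\Phi_{2}$, so it does not cover indefinite weights.
(ii) It shows that the leader's state equation is well posed, but gives no
optimality condition for her. Appendix \ref{appB} explains why such a condition
needs care.

\appendix

\section{Properties of the projection}\label{appA}

\begin{proposition}
Under \emph{(H1)} and \emph{(H3)}, the inequalities \eqref{proj} hold, and
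$\psi(\cdot,z)$ is bounded and adapted for each $z\in\R^{m_{2}}$.
\end{proposition}

\paragraph{Proof.}
For a symmetric matrix $R\ge\delta I$, let $v$ be the point of $\Gamma_{2}$
nearest to $-R^{-1}z$ for the inner product $\langle R\,\cdot,\cdot\rangle$. By
the projection theorem \cite[Theorem 5.2]{Br},
$\langle Rv+z,v-w\rangle\le0$ for all $w\in\Gamma_{2}$. Let $v'$ correspond in the
same way to $(R',z')$. Testing each inequality with the other point and adding
gives
\[
\delta|v-v'|^{2}\le\langle R'(v-v'),v-v'\rangle
\le-\langle z-z'+(R-R')v,\ v-v'\rangle .
\]
For $R=R'$ this yields both parts of \eqref{proj}. In general it shows that
$v'\to v$ as $(R',z')\to(R,z)$. So $\psi(t,z)$ is a continuous function of
$(R_{2}(t),z)$. Since $R_{2}$ is adapted and takes values in a compact set of
symmetric matrices $R\ge\delta I$, the process $\psi(\cdot,z)$ is adapted and
bounded.\hfill$\Box$

\section{Discussion on the maximum principle}\label{appB}

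This appendix is not used in the proof. Proposition 2.1 of \cite{ZZ} states,
without proof, that an optimal open-loop strategy of the leader minimizes her
Hamiltonian. Theorem 2.1 there is deduced by invoking the same principle for an
auxiliary problem. We read the hypotheses as admitting quadratic costs, as the
applications in \cite{ZZ} require, and the monotonicity condition as that of
\cite{HP}. On this reading the minimization statement of Proposition 2.1 can
fail.

Take $T=1$, $x_{0}=0$, unconstrained controls $u\in\R$ and
$v=(v_{1},v_{2})\in\R^{2}$, and $\dd x=v_{1}\dd t+(u+v_{2})\dd W$. Let the costs
of the leader and the follower be
\[
\mathcal{J}_{1}=\E\Big[\int_{0}^{1}(3|v|^{2}-u^{2})\dd t+3x(1)^{2}\Big],\qquad
\mathcal{J}_{2}=\frac12\,\E\Big[\int_{0}^{1}(x^{2}+|v|^{2})\dd t+x(1)^{2}\Big].
\]
The follower's reply is $v=(-p,-q)$, where
\[
\dd x=-p\,\dd t+(u-q)\dd W,\qquad-\dd p=x\,\dd t-q\,\dd W,\qquad p(1)=x(1),
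\]
and this system satisfies the monotonicity condition of \cite{HP}. From
\[
\int_{0}^{1}u\,\dd W=x(1)-\int_{0}^{1}v_{1}\dd t-\int_{0}^{1}v_{2}\dd W
\]
we get $\E\int_{0}^{1}u^{2}\dd t\le3\,\E[x(1)^{2}+\int_{0}^{1}|v|^{2}\dd t]$,
that is, $\mathcal{J}_{1}\ge0$. The strategy $u=0$ receives the reply $v=0$ and
costs $0$, so it is optimal. But whatever the adjoint variables are, the leader's
Hamiltonian equals $-u^{2}$ plus an affine function of $u$, and has no minimum.

\end{document}
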